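# THE REAL HALF-LINE CRITERION FOR NEWTON-LIKE METHODS UNDER FIRST-DERIVATIVE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a Fréchet differentiable operator on an infinite-dimensional separable real Hilbert space. Suppose that $\|G'(x)\|\le L$ everywhere and that the resolvent of $G'(x)$ is bounded by $M$ on a closed set $\Sigma\ni0$ of the complex plane. Linear equations of this kind can be solved at a cost depending only on $\Sigma,L,M$ and the relative accuracy whenever $\Sigma$ contains a curve from $0$ to infinity. For nonlinear equations we prove that such a cost exists for all $L,M$ if and only if $\Sigma$ contains $(-\infty,0]$ or $[0,\infty)$. Otherwise, for suitable $L,M$, no algorithm with a bounded number of queries guarantees any fixed reduction of the residual, even with randomization and derivatives of all orders. When $\Sigma$ is one of these half-lines, the optimal cost of halving the residual is $\exp(\Theta(LM))$ as $LM\to\infty$. The upper bound comes from a nested three-step Newton-like process that works in every real Banach space.

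2020 *Mathematics Subject Classification:* 65J15, 47J25, 65Y20.

*Key words:* Newton-like method, frozen derivative, resolvent condition, oracle complexity, convex integration.

## 1 Introduction

In what follows, $X$ and $Y$ are nonzero real Banach spaces, $\mathcal H$ is an infinite-dimensional separable real Hilbert space, and $B_r[x]$ is a closed ball. Spectra and resolvents refer to complexifications. Operators on Hilbert spaces are *equivalent* if they are conjugate by a linear isometric bijection. We write $\mathcal P_N$ for the real polynomials $p$ with $\deg p\le N$ and $p(0)=1$.

Consider the equation
$$F(x)=0, \tag{1}$$
where $F$ is a Fréchet differentiable map from an open set $D\subseteq X$ into $Y$. Fix an invertible operator $B:X\to Y$, usually $B=F'(x_0)$, and put $G=B^{-1}F$. The modified Newton method is $x_{i+1}=x_i-G(x_i)$. Following Sahu et al. [14], Karaca and Yildirim [10] studied the process
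$$z_i=x_i-\beta G(x_i),\qquad y_i=z_i-\alpha G(z_i),\qquad x_{i+1}=y_i-G(y_i), \tag{2}$$
with $\alpha,\beta\in(0,1)$. Their semi-local hypotheses give $\|I-G'(x)\|\le\delta<1$ on a ball, and their rate depends on $F$ only through $\delta$.

This raises the question of how far such a hypothesis can be weakened if any method may be used. Which restrictions on the values of $G'$ bound the work needed to solve (1)? The linear theory suggests the conditions
$$\|G'(x)\|\le L,\qquad \|(zI-G'(x))^{-1}\|\le M\qquad(x\in D,\ z\in\Sigma), \tag{3}$$
where $\Sigma\subseteq\mathbb C$ is closed and contains $0$. For linear equations, any curve in $\Sigma$ from $0$ to infinity suffices. Runge's pole-shifting argument then approximates the inverse by polynomials, uniformly under (3); see [12] for this theory.

For nonlinear equations, the usual sufficient conditions are contractivity, monotonicity and their relaxations. For instance, Alacaoglu et al. [1] treat $\rho$-cohypomonotone $L$-Lipschitz operators with $\rho L<1$, which excludes negative eigenvalues. Lower bounds for linear equations go back to Nemirovsky and Yudin [11]; see [3] for randomized algorithms. The closest nonlinear result known to us is due to Jang and Ryu [8]. They show that higher derivatives do not accelerate deterministic methods for contractions or nonexpansive maps.

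We prove the following results. The lower bounds are in $\mathcal H$ and allow randomization and derivatives of all orders.

* Condition (3) bounds the cost for all $L,M$ exactly when $\Sigma$ contains $(-\infty,0]$ or $[0,\infty)$ (Theorem 2). This is the main result. Even spectra confined to two arbitrarily small discs about $\pm1$ are not enough.
* For $B=F'(x_0)$, a resolvent bound on $(-\infty,0]$ is the exact criterion for every bounded connected set of derivatives that contains $I$ and is closed under equivalence and direct sums, up to an arbitrarily small enlargement of that set (Theorem 3).
* For nearly normal derivatives with spectrum in a symmetric continuum that contains $1$ and avoids $(-\infty,0]$, an explicit integral determines the logarithm of the optimal cost up to absolute constants (Theorem 4).
* Even under a half-line condition, nonlinear equations can be exponentially more expensive than all their linearizations (Theorem 5).

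We now describe the method. Assume that
$$\|G'(x)\|\le L,\qquad \|\lambda v+G'(x)v\|\ge m(\lambda)\|v\|\qquad(x\in D,\ v\in X,\ 0\le\lambda\le 8L), \tag{4}$$
where $m$ is positive and $1$-Lipschitz, and set
$$\Lambda=\int_0^{8L}\frac{d\lambda}{m(\lambda)}.$$
Put $\lambda_0=8L$, $h_j=\min\{\lambda_j,m(\lambda_j)/3\}$ and $\lambda_{j+1}=\lambda_j-h_j$. Let $n$ be the first index with $\lambda_n=0$. Define $\Phi_0(x,y)=(y-G(x))/\lambda_0$ and
$$\begin{cases}u_1=\Phi_j(x,\ y+h_jx),\\ u_2=\Phi_j(u_1,\ y+h_ju_1),\\ \Phi_{j+1}(x,y)=\Phi_j(u_2,\ y+h_ju_2).\end{cases} \tag{5}$$
Like (2), this uses only values of $F$, one fixed inverse and predetermined scalars.

Several ideas are borrowed. Continuation by nested iterations was used by Gaponenko [4] for monotone equations, and the recursion resembles a multigrid cycle [7]. The lower bounds use chains of hidden directions [2, 8, 11], rotations that vary slowly on a logarithmic scale, as in John's theory of quasi-isometries [9], and the corrugation step of convex integration [6].

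**Definition 1.** *An algorithm with $N$ queries chooses $N$ points of $\mathcal H$ successively and then outputs a point. At each queried point it receives the value of $G$ and all derivatives that exist there. Each choice is a measurable function of the earlier answers and a random seed. Let $\mathcal F$ be a class of operators on $\mathcal H$.*

(i) *The* cost *of $\mathcal F$ is the least $N$ for which some algorithm achieves $\|G(x)\|\le\frac12\|G(0)\|$ at its output $x$, with probability at least $\frac12$, for every $G\in\mathcal F$.*

(ii) *$\mathcal F$ is* intractable *if, for every $N$, every algorithm with $N$ queries and every $\varepsilon>0$, some $C^\infty$ operator $G\in\mathcal F$ with $\|G(0)\|=1$ gives $\|G(x)\|\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

We need three lemmas of a classical kind. The first is the lifting argument of Hadamard, Lévy and John [9].

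**Lemma 1.** *Let $H:D\to X$ be a Fréchet differentiable local homeomorphism. Suppose that $\|H'(x)v\|\ge\mu(\|x-a\|)\|v\|$ on $B_r[a]\subseteq D$, where $\mu$ is positive, continuous and nonincreasing. If $\eta:=\|y-H(a)\|\le\int_0^r\mu$, there is a path $x:[0,1]\to B_r[a]$, with Lipschitz constant $\eta/\mu(r)$, such that $x(0)=a$ and $H(x(t))=(1-t)H(a)+ty$.*

*Proof.* Assume $\eta>0$. The segment can be lifted locally. While the lift is in the ball, differentiability gives
$$\limsup_{s\to t}\frac{\|x(s)-x(t)\|}{|s-t|}\le\frac{\eta}{\mu(\|x(t)-a\|)}.$$
Hence the lift is Lipschitz and $\int_0^{\|x(t)-a\|}\mu\le t\eta$. It cannot reach the boundary before $t=1$. By completeness it extends to the endpoint of any interval on which it is defined, so it continues to $t=1$. □

For a bounded family $\mathcal A$ of operators on real Hilbert spaces, put
$$\sigma_N(\mathcal A)=\inf_{p\in\mathcal P_N}\sup_{A\in\mathcal A}\|p(A)\|.$$
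The next lemma is a max-min principle of the type considered in [5].

**Lemma 2.** *If $0\le\sigma<\sigma_N(\mathcal A)$, there are a finite direct sum $A$ of members of $\mathcal A$ and a unit vector $b$ with $\|p(A)b\|\ge\sigma$ for all $p\in\mathcal P_N$.*

*Proof.* Let $Q$ be the convex hull of the quadratic forms $p\mapsto\|p(A)v\|^2$, where $A\in\mathcal A$, $\|v\|=1$ and $\deg p\le N$. It is a bounded subset of a finite-dimensional space. The value $q(p)$ is linear in $q\in\overline Q$ and convex in $p$. Since $\overline Q$ is compact, the minimax theorem [15] gives $q\in\overline Q$ with $q\ge\sigma_N(\mathcal A)^2$ on $\mathcal P_N$.

Take $q_0$ in the relative interior of $Q$. For small $s>0$, the form $(1-s)q+sq_0$ belongs to $Q$ and is at least $\sigma^2$ on $\mathcal P_N$. Write it as a convex combination $\sum\theta_i\|p(A_i)v_i\|^2$, and take $A=\bigoplus A_i$ and $b=(\sqrt{\theta_i}\,v_i)_i$. □

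Call $E\subset\mathbb C$ *admissible* if it is compact, connected, symmetric about $\mathbb R$, contains $1$ and avoids $(-\infty,0]$. Put
$$L_E=\max_{z\in E}|z|,\qquad d(\lambda)=\operatorname{dist}(-\lambda,E),\qquad \Lambda_E=\int_0^{8L_E}\frac{d\lambda}{d(\lambda)}.$$

**Lemma 3.** *If $E$ is admissible and $N\le e^{\Lambda_E/4}/200$, then $\max_E|p|\ge0.58$ for every $p\in\mathcal P_N$.*

*Proof.* If $\operatorname{diam}E\le\frac12$, then $\Lambda_E\le\log25$ and $N=0$. Otherwise $\operatorname{cap}E\ge\frac14\operatorname{diam}E\ge L_E/12$; see [13] for the potential theory used here.

Let $\varphi$ map the unbounded component of $\mathbb C\setminus E$ conformally onto $\{|w|>1\}$, with $\varphi(z)\sim z/\operatorname{cap}E$. By symmetry, $u(\lambda)=|\varphi(-\lambda)|$ is increasing and $u'=|\varphi'(-\lambda)|$. The equilibrium potential formula for $\log|\varphi|$ gives $u(8L_E)\le9L_E/\operatorname{cap}E\le108$.

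Koebe's quarter theorem, applied to $\varphi^{-1}$ on the disc of radius $u-1$ about $\varphi(-\lambda)$, gives $d\ge(u-1)/(4u')$. Integration yields $u(0)-1\le107e^{-\Lambda_E/4}$. The Bernstein–Walsh inequality $|p(0)|\le u(0)^N\max_E|p|$ now gives $\max_E|p|\ge e^{-107/200}>0.58$. □

## 2 Main results

We begin with the local, semi-local and global convergence of (5). Continuity of $G'$ is not assumed.

**Theorem 1.** *Let $G:D\to X$ be Fréchet differentiable and satisfy (4). One evaluation of $\Phi_n$ takes at most $3e^{4\Lambda}$ values of $G$, and the following hold.*

(i) *If $G(x^*)=0$ and $D$ contains the closed ball about $x^*$ of radius $3e^\Lambda\|x_0-x^*\|$, then $x_{i+1}=\Phi_n(x_i,0)$ is well defined and*
$$\|x_i-x^*\|\le8^{-i}\|x_0-x^*\|. \tag{6}$$

(ii) *Let $r<R$ and $B_R[x_0]\subseteq D$. Suppose that $\|G'(x)v\|\ge\mu(\|x-x_0\|)\|v\|$ on $B_r[x_0]$, with $\mu$ as in Lemma 1, and that $\eta:=\|G(x_0)\|\le\int_0^r\mu$. For any positive integer $s\ge6e^\Lambda\eta/(\mu(r)(R-r))$, the sequence*
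$$x_{i+1}=\Phi_n\big(x_i,\ \max\{0,1-(i+1)/s\}\,G(x_0)\big)$$
*stays in $B_R[x_0]$ and converges to a solution in $B_r[x_0]$. After $s$ steps, each step divides the error by at least $8$.*

(iii) *If $D=X$, there is exactly one solution, and (6) holds for every $x_0$. The residual is halved with at most $e^{5\Lambda}$ values of $G$.*

*Proof.* For $j\le n-2$ we have $h_j=m(\lambda_j)/3$, so
$$\int_{\lambda_{j+1}}^{\lambda_j}\frac{d\lambda}{m(\lambda)}\ge\int_0^{h_j}\frac{dt}{m(\lambda_j)+t}=\log\frac43 .$$
Thus $(4/3)^{n-1}\le e^\Lambda$, and the number of values used is $3^n\le3e^{4\Lambda}$.

Each $H_j=\lambda_jI+G$ is a local homeomorphism. Indeed, $H_0/\lambda_0$ is locally the identity plus a contraction. Suppose that $H_j$ has a continuous local inverse $R_j$ on an open ball. By differentiability and (4), the pointwise Lipschitz constant of $R_j$ is at most $1/m(\lambda_j)$ everywhere on this ball. Hence $h_jR_j$ is a contraction there, and $H_{j+1}=(I-h_jR_j)\circ H_j$ is a local homeomorphism.

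Put $c_j=2(4/3)^j-1$. We claim that if $H_j(z)=y$ and $D$ contains the closed ball about $z$ of radius $c_j\|x-z\|$, then $\Phi_j(x,y)$ is defined and
$$\|\Phi_j(x,y)-z\|\le\tfrac18\|x-z\|. \tag{7}$$
For $j=0$ this follows from $\Phi_0(x,y)-z=(G(z)-G(x))/(8L)$.

Assume the claim for $j$ and its hypotheses for $j+1$. Take $u$ with $\rho:=\|u-z\|\le\|x-z\|$. Since $H_j(z)=y+h_jz$, Lemma 1 gives $z'$ with
$$H_j(z')=y+h_ju,\qquad\|z'-z\|\le\rho/3.$$
We have $\|u-z'\|\le4\rho/3$ and $\frac13+\frac43c_j=c_{j+1}$. The induction hypothesis therefore applies and gives
$$\|\Phi_j(u,y+h_ju)-z\|\le\tfrac18\cdot\tfrac43\rho+\tfrac13\rho=\tfrac12\rho.$$
Three applications prove (7) for $j+1$. Since $c_n\le3e^\Lambda$, part (i) follows.

For (ii), let $x(t)$ be the path of Lemma 1 with $G(x(t))=(1-t)G(x_0)$. Consecutive points $z_i=x(\min\{i/s,1\})$ are at distance at most $\Delta=(R-r)/(6e^\Lambda)$. If $\|x_i-z_i\|\le\Delta$, then $\|x_i-z_{i+1}\|\le2\Delta$, so (7) applies inside $B_R[x_0]$ and gives $\|x_{i+1}-z_{i+1}\|\le\Delta/4$. For $i\ge s$, the point $z_i=x(1)$ is a solution, and (7) gives the rate.

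For (iii), Lemma 1 gives a solution with $\|x^*-x_0\|\le\|G(x_0)\|/m(0)$. It is unique by (6). Moreover,
$$\|G(x_i)\|\le\frac{L}{m(0)}8^{-i}\|G(x_0)\|,\qquad e^\Lambda\ge1+\frac{8L}{m(0)}\ge9.$$
Thus $i=\lceil\Lambda/2\rceil$ suffices, and $3i\le e^\Lambda$. □

**Remark 1.** If $\|I-G'(x)\|\le K\|x-x_0\|$, then (4) holds on balls about $x_0$ of radius less than $1/K$, and we may take $\mu(t)=1-Kt$. The inequality $\eta\le\int_0^r\mu$ holds for some $r<1/K$ exactly when $K\eta<\frac12$. This recovers the criterion of [10], on a slightly larger ball. Theorem 1 also allows eigenvalues $z$ of $G'(x^*)$ with negative real part. For these, the amplification factor $(1-z)(1-\alpha z)(1-\beta z)$ of (2) has modulus greater than one.

We turn to lower bounds. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. In the next lemma, the derivatives of $G$ are controlled by those of a model map. The difficulty of the equation is controlled by the model's linear part at large scales.

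**Lemma 4.** *Let $S$ be a separable real Hilbert space, $b\in S$ a unit vector and $a\in\mathbb R$. Let*
$$g_t(v)=A_tv+w_t(v)\qquad(t\in\mathbb R,\ v\in S),$$
*where the bounded linear operators $A_t$ are smooth in $t$, and $w_t(v)$ is smooth and bounded with bounded first derivatives in $(t,v)$. Suppose that $w_0(0)=0$ and $A_t=A$ for $t\ge1$, and that $\|p(A)b\|\ge\sigma$ for all $p\in\mathcal P_N$.*

*For every algorithm with $N$ queries and every $\varepsilon>0$, there is a smooth $G:\mathcal H\to\mathcal H$ such that:*

(a) *each $G'(x)$ is within $\varepsilon$ of an operator equivalent to some $g_t'(v)\oplus aI_{\mathcal H}$;*

(b) *$\|G(0)\|=1$, and $G'(0)$ is equivalent to $g_0'(0)\oplus aI_{\mathcal H}$;*

(c) *the output satisfies $\|G(x)\|\ge\sigma-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof. Construction.* Identify $\mathcal H$ with $S\oplus S\oplus\cdots$. We will choose small numbers $\nu,\delta>0$ and indices $n_0<\dots<n_{N+1}$, in this order. Let $J_j:S\to\mathcal H$ be the inclusion of summand $n_j$.

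Let $\Pi_k$ be the orthogonal projection onto $V_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$, with $V_0=\{0\}$. For $0\le k\le N$ and $t\in[k,k+1]$, put $\vartheta=\frac\pi2\chi(t-k)$ and
$$W_t=\sum_{j=0}^kJ_j(\Pi_{j+1}-\Pi_j)+(\cos\vartheta\,J_k+\sin\vartheta\,J_{k+1})(I-\Pi_{k+1}).$$
The formulas agree at the integers and define a smooth path of isometries with $W_tb=J_0b$. On $[k,k+1]$, the restriction of $W_t$ to $V_{k+1}$ is constant.

Let $\psi(u)=\int_0^u\chi(\delta^{-2}s-1)\,ds$. Then $\psi=0$ on $[0,\delta^2]$, $0\le\psi'\le1$ and $\psi(u)\ge u-2\delta^2$. With $\tau=2(N+2)\delta^2$, define
$$\rho_k(x)=\sum_{j=k}^{N+1}\psi(\|J_j^*x\|^2),\qquad s_k(x)=\nu\log\frac{\rho_k(x)}\tau-k,\qquad t(x)=\sum_{k=0}^N\chi(s_k(x)).$$
Here $s_k=-\infty$ if $\rho_k=0$. The function $t(x)$ is smooth, and $s_{k+1}\le s_k-1$. Finally, put
$$\widehat G(t,x)=ax+W_t\big[(A_t-aI)W_t^*x+\delta w_t(W_t^*x/\delta)\big]-J_0b,\qquad G(x)=\widehat G(t(x),x).$$

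*The derivative.* The operator $\partial_x\widehat G$ is equivalent to $g_t'(W_t^*x/\delta)\oplus aI_{\mathcal H}$. Since $t(x)=0$ near the origin, (b) holds.

For $t\in[k,k+1]$, write
$$x'=\sum_{j<k}J_jJ_j^*x,\qquad x''=\sum_{j\ge k}J_jJ_j^*x.$$
Then $W_t^*x=W_t^*x'+W_t^*x''$ and
$$\|x''\|^2\le\rho_k(x)+\tau. \tag{8}$$
The vector $W_t^*x'$ belongs to $V_k$ and is constant on this interval. The vector $W_t(A_t-aI)W_t^*x'$ is constant too. For $k=0$ it vanishes, and for $k\ge1$ we have $A_t=A$ and $(A-aI)V_k\subseteq V_{k+1}$. Consequently
$$\|\partial_t\widehat G(t,x)\|\le C(\|x''\|+\delta),$$
where $C$ does not depend on $\nu$, $\delta$ or the indices $n_j$.

If $\nabla t(x)\ne0$, exactly one $s_k(x)$ lies in $(0,1)$. For this $k$ we have $t(x)\in[k,k+1]$, $\rho_k>\tau\ge\delta^2$ and $\|\nabla t\|\le4\nu\|x''\|/\rho_k$. By (8),
$$\|G'(x)-\partial_x\widehat G(t(x),x)\|\le4C\nu\frac{(\|x''\|+\delta)\|x''\|}{\rho_k}\le14C\nu.$$
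A small choice of $\nu$ gives (a).

*The residual.* Consider the open sets
$$\Omega_i=\{x:\|J_j^*x\|<\delta\text{ for all }j\ge i\}\qquad(0\le i\le N).$$
Let $x\in\Omega_N$. Since $\rho_N(x)=0$, there is a least $k\le N$ with $s_k(x)<1$. Then $t=t(x)\in[k,k+1]$, and (8) gives $\|x''\|^2\le\tau(1+e^{(N+1)/\nu})$. Also,
$$W_t^*G(x)=(AW_t^*x'-b)+A_tW_t^*x''+\delta w_t(W_t^*x/\delta).$$
The first term equals $-p(A)b$ for some $p\in\mathcal P_N$. The other two are $O(\delta)$, uniformly in $x\in\Omega_N$ and in the indices. We fix $\delta$ so that $\|G\|\ge\sigma-\varepsilon$ on $\Omega_N$.

*The indices.* Define $G_i$ in the same way as $G$, but omit the terms with $j\ge i$ from every $\rho_k$. The resulting function $t(x)$ is at most $i$, so $G_i$ depends only on $n_0,\dots,n_i$. Moreover, $G_i=G$ on $\Omega_i$.

Run the algorithm with its query $\xi_i$ answered by $G_i$, for $0\le i<N$, and call its output $\xi_N$. The law of $\xi_i$ is determined once $n_0,\dots,n_{i-1}$ are fixed. The tails of any vector in $S\oplus S\oplus\cdots$ tend to zero. We can therefore choose $n_i$, larger than the earlier indices, so that the tail of $\xi_i$ starting at $n_i$ has norm less than $\delta$, except with probability $\varepsilon/(N+1)$. Put $n_{N+1}=n_N+1$.

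With probability at least $1-\varepsilon$, every $\xi_i$ lies in $\Omega_i$. On this event all answers, including all derivatives, are those of $G$. This proves (c). □

The next lemma separates the spectrum at large scales from the spectrum of the derivative. It applies at every nonreal point of the unit circle, and this is the source of the special role of the real axis.

**Lemma 5.** *Let $|\omega|=1$, $\omega\notin\mathbb R$ and $0<r\le1$, and let $\ell\ge20/(r^2|\operatorname{Im}\omega|)$ be an integer. There are a real matrix $C$ of order $2\ell$ with eigenvalue $\omega$, and a smooth map $w:\mathbb R^{2\ell}\to\mathbb R^{2\ell}$, such that*
$$\|(C+w'(v))^k\|\le(2/r)^{2\ell}r^k\qquad(v\in\mathbb R^{2\ell},\ k\ge1). \tag{9}$$
*The map $w$ is a periodic function of the last coordinate, and $w(0)=0$. In particular, $C+w'(v)$ always has spectral radius at most $r$.*

*Proof.* Let $j_0<5/2$ be the first positive zero of the Bessel function of order zero, so that $\int_0^{2\pi}e^{ij_0\sin s}ds=0$. Since $\omega$ is not real, the equation
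$$\alpha(s)\omega+\beta(s)=\omega^2\big(e^{ij_0(\sin s)/\ell}-1\big)$$
defines smooth periodic real functions $\alpha,\beta$. Taking imaginary parts, before and after multiplication by $\bar\omega$, gives $|\alpha|,|\beta|\le r^2/8$. Put
$$p_s(\zeta)=(\zeta^2+\alpha(s)\zeta+\beta(s))^\ell.$$
Then $p_s(\omega)=\omega^{2\ell}e^{ij_0\sin s}$, so the mean of $p_s$ over a period vanishes at $\omega$.

Let $C_s$ be the companion matrix of $p_s$, that is, multiplication by $\zeta$ modulo $p_s$ in the monomial basis. Only its last column depends on $s$. The mean $C$ of these matrices is the companion matrix of the mean polynomial, so it has eigenvalue $\omega$. Define
$$w(v)=\int_0^{v_{2\ell}}(C_s-C)e_{2\ell}\,ds.$$
This map is periodic, and $C+w'(v)=C_{v_{2\ell}}$.

For $|\xi|\ge r$ we have $|p_s(\xi)|\ge(3r^2/4)^\ell$. The absolute values of the coefficients of $p_s$ have sum at most $(5/4)^\ell$. The columns of $C_s^k$ represent the remainders of $\zeta^{k+j}$ modulo $p_s$, for $0\le j<2\ell$. By Hermite's formula these remainders are
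$$\frac1{2\pi i}\oint_{|\xi|=r}\frac{\xi^{k+j}}{p_s(\xi)}\,\frac{p_s(\xi)-p_s(\zeta)}{\xi-\zeta}\,d\xi.$$
Each coefficient in $\zeta$ of the last quotient has modulus at most $(5/4)^\ell$. Thus the entries of $C_s^k$ are bounded by $r^k(5/(3r^2))^\ell$. Since $2\ell\le2^\ell$, (9) follows. □

Let $\mathcal F(\Sigma,L,M)$ be the class of Fréchet differentiable $G:\mathcal H\to\mathcal H$ satisfying (3).

**Theorem 2.** *Let $\Sigma\subseteq\mathbb C$ be closed, with $0\in\Sigma$.*

(i) *If $\Sigma$ contains $(-\infty,0]$ or $[0,\infty)$, then $\mathcal F(\Sigma,L,M)$ has finite cost for all $L,M$.*

(ii) *Otherwise there are $L,M$, depending only on $\Sigma$, for which $\mathcal F(\Sigma,L,M)$ is intractable.*

*Proof.* (i) Apply Theorem 1(iii) to $G$ or $-G$, with $m=1/M$.

(ii) Choose real numbers $a'<0<a$ outside $\Sigma$, and let $\Gamma$ be the circle with diameter $[a',a]$. To each $z\in\Gamma$ we attach a real matrix $A_z$ with eigenvalue $z$ and a bounded smooth map $w_z$.

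For real $z$, take $A_z=zI$ on $\mathbb R^2$ and $w_z=0$. For nonreal $z$, apply Lemma 5 with $\omega=(z-a)/|z-a|$ and with $r$ so small that $r|z-a|<\operatorname{dist}(a,\Sigma)$. Put
$$A_z=aI+|z-a|C,\qquad w_z=|z-a|w.$$
In both cases the matrices $A_z+w_z'(v)$ form a compact set and have no eigenvalue in $\Sigma$. Their resolvents are therefore uniformly bounded on $\Sigma$. By the Neumann series, a uniform bound persists under small changes of $A_z$, with $w_z$ kept fixed.

Every $z'$ near $z$ is an eigenvalue of a real matrix near $A_z$. For real $z$, use multiplication by $z'$ on $\mathbb R^2=\mathbb C$. For nonreal $z$, use $\alpha A_z+\beta I$, where $\alpha,\beta$ are real and $\alpha z+\beta=z'$.

Finitely many of these neighborhoods cover $\Gamma$. We obtain constants $L_1,M_1$ and a bounded family $\mathcal A$ of real matrices with two properties:

* every point of $\Gamma$ is an eigenvalue of some member of $\mathcal A$;
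* each $A\in\mathcal A$ has an associated bounded smooth map $w$, with $w(0)=0$, such that $v\mapsto Av+w(v)$ satisfies (3) with $L_1,M_1$.

Enlarge $L_1,M_1$ so that $aI$ also satisfies (3). Since $\Gamma$ surrounds $0$, the maximum principle gives
$$\sup_{A\in\mathcal A}\|p(A)\|\ge\max_\Gamma|p|\ge|p(0)|=1\qquad(p\in\mathcal P_N).$$
Thus $\sigma_N(\mathcal A)\ge1$ for every $N$.

Now fix $N$, an algorithm and $\varepsilon<\min\{1,1/M_1\}$. Lemma 2 gives a finite direct sum $A$ and a vector $b$ for $\sigma=1-\varepsilon/2$. Let $w$ be the direct sum of the associated maps. Direct sums preserve the bounds $L_1,M_1$. Apply Lemma 4 to the constant family $g_t(v)=Av+w(v)$, with tolerance $\varepsilon/2$. The resulting $G$ belongs to $\mathcal F(\Sigma,L_1+1,2M_1)$, and its residual at the output is at least $1-\varepsilon$ with probability at least $1-\varepsilon$. The constants do not depend on $N$, $\varepsilon$ or the algorithm. □

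**Remark 2.** The operators just constructed are smooth, and $\|G'(x)^{-1}\|\le M$. By the Hadamard–Lévy theorem they are bi-Lipschitz diffeomorphisms of $\mathcal H$. Each equation therefore has a unique solution, with a common bound on its conditioning. Theorem 2 does not exclude cost bounds that also involve a modulus of continuity of $G'$ and the initial residual.

For the normalization $B=F'(x_0)$ used in (2), we can treat conditions that are not of resolvent type.

**Theorem 3.** *Let $\mathcal K$ be a norm-bounded, norm-connected set of operators on $\mathcal H$, with $I\in\mathcal K$. Suppose that it contains every operator on $\mathcal H$ equivalent to a finite direct sum of its members. Let $\mathcal F_\varepsilon$ consist of the Fréchet differentiable $G$ with $G'(0)=I$ and $\operatorname{dist}(G'(x),\mathcal K)\le\varepsilon$ for all $x$.*

*If the operators $\lambda I+A$, for $\lambda\ge0$ and $A\in\mathcal K$, have uniformly bounded inverses, then $\mathcal F_\varepsilon$ has finite cost for all small $\varepsilon>0$. Otherwise $\mathcal F_\varepsilon$ is intractable for every $\varepsilon>0$.*

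*Proof.* The first assertion follows from Theorem 1(iii). For the second, we show that $\sigma_N(\mathcal K)<1$ forces the uniform bound on the inverses.

Suppose that $p\in\mathcal P_N$ and $\|p(A)\|\le\sigma<1$ on $\mathcal K$. Choose $\sigma'\in(\sigma,1)$ that is not the modulus of a critical value of $p$. The set $\{|p|\le\sigma'\}$ is a finite disjoint union of closed smooth Jordan domains. Let $U$ be the one containing $1$. It is symmetric about $\mathbb R$ and simply connected, so $U\cap\mathbb R$ is an interval. As $0\notin U$, the set $U$ avoids $(-\infty,0]$.

Write $p(z)-p(\zeta)=(z-\zeta)q_z(\zeta)$. For $z\in\partial U$, the resolvent
$$(zI-A)^{-1}=q_z(A)\,(p(z)I-p(A))^{-1}$$
is bounded uniformly in $z$ and $A\in\mathcal K$. The Riesz projection $P(A)$ associated with $U$ is continuous in $A$. The norm of the projection $I-P(A)$ is either zero or at least one, and it is zero at $A=I$. By connectedness, $P(A)=I$ throughout $\mathcal K$. Hence
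$$(\lambda I+A)^{-1}=\frac1{2\pi i}\oint_{\partial U}\frac{(zI-A)^{-1}}{\lambda+z}\,dz,$$
which is uniformly bounded for $\lambda\ge0$.

If the uniform bound fails, we therefore have $\sigma_N(\mathcal K)\ge1$ for all $N$. Take $A=\bigoplus A^{(i)}$ and $b$ from Lemma 2, with $\sigma$ as close to $1$ as desired. The open $\varepsilon/2$-neighborhood of $\mathcal K$ is connected, so it contains a smooth path from $I$ to each $A^{(i)}$. Parametrize these paths to be constant for $t\le0$ and for $t\ge1$. Lemma 4, applied to their direct sum with $w_t=0$, $a=1$ and any tolerance below $\varepsilon/2$, proves intractability. □

Next we show that exponential dependence on $\Lambda$ in Theorem 1 is unavoidable.

**Theorem 4.** (i) *Let $E$ be admissible. Consider the Fréchet differentiable $G:\mathcal H\to\mathcal H$ with $G'(0)=I$ for which each $G'(x)$ is within $\varepsilon$ of a normal operator with spectrum in $E$. For all sufficiently small $\varepsilon>0$, the cost $N$ of this class satisfies*
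$$\tfrac1{200}e^{\Lambda_E/4}<N\le2e^{5\Lambda_E}.$$

(ii) *If $\kappa=LM>1$, the cost $N$ of $\mathcal F((-\infty,0],L,M)$ satisfies*
$$\tfrac1{200}e^{(\kappa-1)/4}\le N\le(7\kappa)^5e^{5(\kappa+1)}.$$

*Proof.* (i) Condition (4) holds with $L=L_E+\varepsilon$ and $m=d-\varepsilon$. The corresponding $\Lambda$ tends to $\Lambda_E$ as $\varepsilon\to0$, which gives the upper bound.

For the lower bound, let $\mathcal A$ consist of the multiplications by $z\in E$ on $\mathbb R^2=\mathbb C$. If $N\le e^{\Lambda_E/4}/200$, Lemma 3 gives $\sigma_N(\mathcal A)\ge0.58$. Apply Lemma 2 with $\sigma=0.55$. Join $1$ to each selected $z$ by a smooth path in the $\varepsilon/2$-neighborhood of $E$. Lemma 4, with $w_t=0$, $a=1$ and a small tolerance, shows that $N$ queries do not suffice.

(ii) For the upper bound take $m(\lambda)=\max\{1/M,\lambda-L\}$, which gives $\Lambda=\kappa+1+\log(7\kappa)$. For the lower bound, multiply $G$ by a constant so that $L,M>1$. For $1<L'<L$ and $1<M'<M$, the set
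$$E=\{z:|z|\le L',\ \operatorname{dist}(z,(-\infty,0])\ge1/M'\}$$
is admissible. It has $d(\lambda)=1/M'$ on $[0,L'-1/M']$, so $\Lambda_E\ge L'M'-1$. For small $\varepsilon$, the class in (i) is contained in $\mathcal F((-\infty,0],L,M)$. Let $L'\to L$ and $M'\to M$. □

Our last theorem concerns the most direct weakening of $\|I-G'(x)\|\le\frac12$. Under (10) below, $k$ modified Newton steps halve the residual of every linearized equation.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, the class of smooth $G:\mathcal H\to\mathcal H$ with*
$$G'(0)=I,\qquad\|G'(x)\|\le2^k,\qquad\|(I-G'(x))^k\|\le\tfrac12\qquad(x\in\mathcal H) \tag{10}$$
*has finite cost, and this cost is at least $e^{ck}$.*

*Proof.* The Neumann series bounds $(\lambda I+G'(x))^{-1}$ in terms of $k$ alone, for all $\lambda\ge0$. The cost is therefore finite by Theorem 1.

Put $\ell=\lfloor k/8\rfloor$, and choose $\theta\in(0,\pi/2)$ with $\sin\theta=720/\ell$. Apply Lemma 5 with $r=1/6$ and $\omega=-\cos\theta+i\sin\theta$. For $0\le\rho\le3$, consider the map
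$$f_\rho(v)=v+\rho(Cv+w(v)).$$
For large $k$, (9) gives
$$\|f_\rho'(v)\|\le1+144^\ell\le2^{k-1},\qquad\|(I-f_\rho'(v))^k\|\le144^\ell2^{-k}\le\tfrac14.$$

The eigenvalues of the matrices $I+\rho C$ cover the admissible set
$$E=\{1+\rho\omega,\ 1+\rho\bar\omega:0\le\rho\le3\}.$$
For $0\le\lambda\le2$ we have $d(\lambda)=(1+\lambda)\sin\theta$, so $\Lambda_E\ge\ell/720$.

Let $N\le e^{\ell/2880}/200$. Lemmas 3 and 2 give a finite sum $A=\bigoplus(I+\rho_iC)$ and a vector $b$ for $\sigma=0.55$. Apply Lemma 4 to $g_t=\bigoplus f_{\chi(t)\rho_i}$, with $a=1$. For a sufficiently small tolerance, the resulting operator satisfies (10), and the algorithm halves its residual with probability less than $\frac12$. □

## 3 Examples

The first example contrasts the linear and nonlinear problems in Theorem 2.

**Example 1.** Let $0<r\le\frac14$, and let $\Sigma$ be the complement of the open discs of radius $r$ about $1$ and $-1$. Suppose that $G(x)=Ax-b$ satisfies (3). The steps $x\mapsto x-G(x)$ and $x\mapsto x+G(x)$ together multiply the residual by $I-A^2$. Cauchy's formula gives
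$$\|(I-A^2)^k\|\le2Mr(3r)^k.$$
Thus $O(\log(2+M))$ evaluations halve the residual of every linear equation in the class. By Theorem 2, the nonlinear class is intractable for suitable $L,M$ depending on $r$, however small $r$ is.

The second example shows that the cost remains polynomial in the condition number well beyond monotone equations.

**Example 2.** Fix $0<\theta<\pi/2$. For $0<\mu\le1\le L$, take
$$E=\{z:\mu\le|z|\le L,\ |\arg z|\le\pi-\theta\}.$$
We have $d(\lambda)=\lambda\sin\theta$ when $\mu\le\lambda\cos\theta\le L$, and $d(\lambda)\ge\max\{\lambda,\mu\}\sin\theta$ for all $\lambda\ge0$. Hence
$$\Lambda_E=\frac{\log(L/\mu)}{\sin\theta}+O_\theta(1).$$
Up to factors depending on $\theta$, the cost in Theorem 4(i) lies between $(L/\mu)^{1/(4\sin\theta)}$ and $(L/\mu)^{5/\sin\theta}$.

The last example applies Theorem 1 outside Hilbert space.

**Example 3.** On $X=C[0,1]$, consider
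$$F(x)(s)=x(s)+\int_0^1K(s,t)f(x(t))\,dt-y(s).$$
Assume that $f\in C^1(\mathbb R)$ with $0\le f'\le\beta$. Assume also that $K$ is continuous and $\det[K(s_i,s_j)]\ge0$ for every finite set of points. No symmetry or smallness is required of $K$.

Let $Q$ be multiplication by a continuous function with values in $[0,\beta]$. All terms of Fredholm's series for $\det(I+KQ)$ are nonnegative, so this determinant is at least one. Fredholm's inversion formula and Hadamard's determinant inequality then bound $(I+KQ)^{-1}$ in terms of $\beta\max|K|$ alone.

For any $x_0$, put $G=F'(x_0)^{-1}F$. Then, for $\lambda\ge0$,
$$\lambda I+G'(x)=(1+\lambda)F'(x_0)^{-1}(I+KQ),\qquad Q=\frac{\lambda f'(x_0)+f'(x)}{1+\lambda}.$$
Thus (4) holds on all of $X$ with a constant $m$. By Theorem 1(iii), the integral equation has exactly one solution, and the process $x_{i+1}=\Phi_n(x_i,0)$ converges to it at the rate (6), using only the derivative at $x_0$.
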